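\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbf E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\fS}{\mathfrak S}

\begin{document}
\title{Fluctuation of the spectral shift function for multidimensional Schr\"odinger operators with Gaussian decaying potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Schr\"odinger operator on $\R^d$, $d\ge2$, with potential $|x|^{-\alpha}q(x)$ at infinity, cut off smoothly at radius $n$. Here $q$ is white noise convolved with a test function of nonzero integral. For every $\alpha>0$ we find the large $n$ behavior of the spectral shift function at a fixed positive energy. It converges if $\alpha>\frac d2$. If $\alpha\le\frac d2$, it is given by a finite deterministic expansion and a Gaussian fluctuation. In contrast to one dimension, the limiting fluctuations at different energies are proportional.
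\end{abstract}

\section{Introduction}

On the line, the decay exponent of a random potential determines the spectral type \cite{KU,KLS}, the level statistics \cite{KN}, and the fluctuation of the number of states \cite{N}. We take up the last question in dimension $d\ge2$, for the operators
\[
H_n:=-\Delta+V_n \ \mbox{ on } L^2(\R^d),\qquad V_n:=a_nq,\qquad a_n(x):=a(x)\chi(|x|/n),
\]
with real $n\ge2$. The following assumptions are in force throughout.
\begin{itemize}
\item $a$ is smooth, radial and non-increasing in $|x|$, and $a(x)=|x|^{-\alpha}$ for $|x|\ge1$, where $\alpha>0$.
\item $\chi\in C^\infty(\R)$ is even, non-increasing on $[0,\infty)$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$.
\item $q(x)=\int k(x-y)W(dy)$, where $W$ is real white noise, $k\in C_c^\infty(B(0,1))$ is real, and $\sigma:=\int k\neq0$.
\end{itemize}
Let $N_n(E)$ be the number of states below $E$ gained from the potential, that is, minus Krein's spectral shift function. It vanishes near $-\infty$ and satisfies
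\[
\Tr\bigl(f(H_n)-f(-\Delta)\bigr)=-\int f'(E)N_n(E)\,dE,\qquad f\in C_c^\infty(\R).
\]
On $(0,\infty)$ it is continuous, and $e^{2\pi iN_n(E)}$ is the determinant of the scattering matrix \cite{Y}.

On the half-line, the corresponding quantity is the shift of the Pr\"ufer angle divided by $\pi$. Up to a bounded error, it is the number of Dirichlet eigenvalues on $[0,n]$ below $E$ minus the Weyl term. For Markov potentials, Nakano \cite{N} showed that it is bounded if $\alpha>\frac12$. For $\alpha\le\frac12$ he proved that, after finitely many counterterms, it has Gaussian fluctuations of size $\sqrt{\log n}$ or $n^{1/2-\alpha}$. His limit has two parts: a Gaussian $G$ common to all energies, and a field $G(\kappa)$ whose values at distinct energies are independent.

Later work in one dimension treats polynomial and analytic test functions \cite{BGW,MMMN}. For stationary potentials in higher dimensions there is a law of large numbers for the spectral shift function \cite{KS}, and Gaussian fluctuations of the counting function of the planar lattice model are treated in \cite{Su}. We know of no earlier limit theorem at a sharp energy for decaying random potentials in $d\ge2$.

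Let $g_E$ be the kernel of $(-\Delta-E-i0)^{-1}$, and set
\[
\rho_0(E):=\frac{|S^{d-1}|}{2(2\pi)^d}E^{\frac d2-1},\qquad Z_n:=\int V_n(x)\,dx,
\]
\[
C_1(E):=\frac1{2\pi}\int\E[q(0)q(x)]\,\im\bigl(g_E(x)^2\bigr)dx .
\]
Thus $\rho_0$ is the free density of states and $Z_n$ is a centered Gaussian. There are three regimes.

\medskip\noindent
(1) {\bf Super-critical decay ($\alpha>\frac d2$):}

\begin{theorem}\label{super}
Let $\alpha>\frac d2$ and $E>0$. Then $N_n(E)$ converges in $L^2$ as $n\to\infty$, and almost surely along $n=2^j$.
\end{theorem}

\noindent
(2) {\bf Critical decay ($\alpha=\frac d2$):}

\begin{theorem}\label{crit}
Let $\alpha=\frac d2$. For each $E>0$,
\[
N_n(E)-|S^{d-1}|C_1(E)\log n+\rho_0(E)Z_n
\]
converges in $L^2$. Consequently, in the sense of finite dimensional distributions in $E>0$,
\[
\frac{N_n(E)-|S^{d-1}|C_1(E)\log n}{\sqrt{\log n}}\stackrel d\to\rho_0(E)\,G,
\]
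where $G$ is a centered Gaussian of variance $\sigma^2|S^{d-1}|$.
\end{theorem}

\noindent
(3) {\bf Subcritical decay ($\alpha<\frac d2$):} Put $\mathcal I:=\{2j\alpha+2l: j\ge1,\ l\ge0 \mbox{ integers}\}$.

\begin{theorem}\label{sub}
Let $0<\alpha<\frac d2$. There are $\gamma>0$ and deterministic functions $c_\nu\in C^\infty(0,\infty)$, $\nu\in\mathcal I$, such that, with
\begin{equation}\label{An}
A_n(E):=\sum_{\nu\in\mathcal I,\ \nu\le d}c_\nu(E)\int_1^nu^{d-1-\nu}du,
\end{equation}
we have, locally uniformly in $E>0$,
\[
\bigl\|N_n(E)-A_n(E)+\rho_0(E)Z_n\bigr\|_{L^2}=O\bigl(n^{\frac d2-\alpha-\gamma}\bigr).
\]
The term $\nu=2\alpha$ equals $C_1(E)\int a_n^2$ up to a constant independent of $n$. In the sense of finite dimensional distributions in $(E,t)\in(0,\infty)^2$,
\[
\frac{N_{nt}(E)-A_{nt}(E)}{n^{\frac d2-\alpha}}\stackrel d\to\rho_0(E)\,G_t,
\]
where $G_t$ is the centered Gaussian process with
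\[
\operatorname{Cov}(G_t,G_s)=\sigma^2\int|x|^{-2\alpha}\chi(|x|/t)\chi(|x|/s)\,dx .
\]
\end{theorem}

\begin{remark}
The independent field $G(\kappa)$ of \cite{N} is absent when $d\ge2$. For $d=2$ the density $\rho_0$ is constant, so the leading fluctuation cancels in $N_n(E_2)-N_n(E_1)$. At $\alpha=1$ this difference has bounded variance. Its one-dimensional analogue fluctuates on the scale $\sqrt{\log n}$ at the critical exponent.
\end{remark}

\begin{remark}
The exponent $\alpha$ may be arbitrarily small. For $\alpha<\frac12$ the sample is much larger than the mean free path $n^{2\alpha}$, so this range lies beyond the Born series methods of \cite{B}. We assume nothing about localization or transport.
\end{remark}

\begin{remark}
The proof uses the Gaussian law and the smooth cutoff. We make no claim about the Dirichlet counting function in a box, which for $d\ge2$ contains boundary and lattice point terms even without a potential.
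\end{remark}

As in \cite{N}, the proof uses the martingale obtained by revealing the noise outwards from the origin. Its increment at $x$ is governed by the local density of states at $x$, averaged over the noise outside the ball of radius $|x|$. We must show that this conditional average is close to $\rho_0(E)$.

In place of the Pr\"ufer angle we use the invariance of the {\em law} of white noise under dilations of the unrevealed region. Continuing in the dilation parameter turns that region into an absorbing medium. This is exterior complex scaling \cite{AC,H}, applied to the law instead of the sample. Waves tangent to the sphere are not absorbed directly, but we show that the random potential scatters them into directions which are. This gives a resolvent bound near the sphere that does not depend on trapping inside, in the spirit of \cite{CV}. There remains the wave reflected by the interior. In one dimension it produces $G(\kappa)$, and for $d\ge2$ it is small at most points.

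Section 2 contains preliminary estimates. Section 3 constructs the deformation, Section 4 computes the conditional density of states, and Section 5 estimates the increments of $N_n$. The three theorems are proved in Sections 6, 7 and 8.

\section{Preliminaries}

\subsection{Notation}

All estimates are for large $n$ and are uniform for $E$ in compact subsets of $(0,\infty)$. We put $P:=-\Delta-E$, $(g,f):=\int gf$, $\langle g,f\rangle:=(\bar g,f)$, $\hat f(\xi):=\int e^{-ix\cdot\xi}f$ and $f_x:=f(\cdot-x)$. Fourier multipliers are identified with their symbols. We write $\|\cdot\|_{\cB}$ for the norm of $L^2(\cB)$, $\fS_p$ for the Schatten classes, and $L^p$ for $L^p$ of the probability space. The noise in $B(0,r)$ generates the $\sigma$-field $\cF_r$.

A quantity is {\em negligible} if it is $O(n^{-D})$ for every $D$. An event holds {\em with overwhelming probability} (w.o.p.) if its complement has negligible probability. For deterministic $Y$, $X\prec Y$ means $\|X\|_{L^p}\le C_{p,\epsilon}n^\epsilon Y$ for all $p<\infty$ and $\epsilon>0$. Then $|X|\le n^\epsilon Y$ w.o.p., and polynomially many such bounds hold simultaneously. By Sobolev embedding, $\|q\|_{C^j(B(0,3n))}\prec1$ for each $j$.

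Since $\chi$ is monotone, the Landau--Kolmogorov inequality on $[t,\infty)$ gives $|\chi^{(j)}(t)|\le C_{j,\epsilon}\chi(t)^{1-\epsilon}$. Hence, for all $j,\epsilon,D$,
\begin{equation}\label{env}
\langle x\rangle^j|\nabla^ja_n(x)|\le C\min\bigl(1,\ n^\epsilon a_n(x)+n^{-D}\bigr).
\end{equation}

\subsection{Smoothing in the energy}

Let $\delta^\eta=\eta^{-1}\delta^1(\cdot/\eta)$, where $\delta^1$ is a smooth even probability density supported in $[-1,1]$. Set
\[
N_n^\eta:=N_n*\delta^\eta,\qquad \rho_n(x):=\delta^\eta(H_n-E)(x,x).
\]
After the next lemma, $\eta\le1/n$ is always a fixed negative power of $n$.

By elliptic regularity, $\|(1-\Delta)^j1_{(-\infty,E']}(H_n)\|\prec1$ for fixed $j$ and $E'$. So if $\iota$ is a standard mollifier on $\R^d$ of width $\varsigma$, then
\begin{equation}\label{moll}
\rho_n(x)\prec\eta^{-1},\qquad \rho_n(x)-\langle\iota_x,\delta^\eta(H_n-E)\iota_x\rangle\prec\varsigma\eta^{-1}.
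\end{equation}
Write $N(E;V)$ for the analogue of $N_n(E)$ with potential $V$. For a smooth family $V_t$ in $C_c^\infty(\R^d)$ and $g\in C_c^\infty(\R)$ we have the standard formula (cf.\ \cite{BS})
\begin{equation}\label{BS}
\frac d{dt}\int g(E)N(E;V_t)\,dE=-\Tr\bigl(\dot V_t\,g(-\Delta+V_t)\bigr).
\end{equation}

\begin{lemma}\label{smooth}
We have $N_n(E)\prec n^d$. There is $C$ such that, uniformly in small $\eta$,
\[
\|N_n(E)-N_n^\eta(E)\|_{L^2}\le n^C\eta^{1/4}+O(n^{-\infty}).
\]
\end{lemma}

\begin{proof}
Apply (\ref{BS}) to the scaling relation $N(E;V)=N(t^2E;t^2V(t\,\cdot))$. This gives the virial formula (cf.\ \cite{R})
\[
2\int Eg(E)\,dN_n(E)=\Tr\bigl((2V_n+x\cdot\nabla V_n)g(H_n)\bigr).
\]
So the total variation of $N_n$ on a compact subinterval of $(0,\infty)$ is $\prec n^d$. By (\ref{BS}) with $V_t=tV_n$, the same bound holds for a smooth average of $N_n$. This proves the first claim.

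Let $g=\chi((\cdot-E)/2\eta)$. The virial formula and (\ref{env}) show that w.o.p.
\[
|N_n(E)-N_n^\eta(E)|\le n^2\Tr(a_ng(H_n))+O(n^{-\infty}).
\]
A shift of $W$ by $1_{B(0,n+1)}$ shifts $V_n$ by $\sigma a_n$. Gaussian integration by parts and (\ref{BS}) therefore give
\[
\E\Tr(a_ng(H_n))=-\sigma^{-1}\E\Bigl[W(1_{B(0,n+1)})\int gN_n\Bigr]\le n^C\eta .
\]
We conclude by $\|X\|_{L^2}\le\|X\|_{L^1}^{1/4}\|X\|_{L^3}^{3/4}$.
\end{proof}

\subsection{Gaussian multiplication operators}

For a bounded operator $S$ put $[S]:=\sup_y\|1_{B(y,1)}S\|$. If $S$ is a Fourier multiplier, the Cauchy--Schwarz inequality on unit cubes in frequency gives
\[
[S]\le C\sup_\zeta\Bigl(\int_{B(\zeta,1)}|S(\xi)|^2d\xi\Bigr)^{1/2}.
\]
Bounds such as (2) below go back to \cite{SSW,B}. The use of the noncommutative Khintchine inequality for them is as in \cite{BDH}.

\begin{lemma}\label{NCK}
Let $U(x)=\int\mathsf k(x,y)W(dy)$, where $|\mathsf k|\le1$ and $\mathsf k=0$ unless $|x-y|\le1$ and $|x|\le n^C$. Let $S_1,S_2$ be deterministic bounded operators.

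(1) $\|S_1US_2\|_{\fS_2}\prec[S_1^*]\,\|S_2\|_{\fS_2}$.

(2) Suppose that $\|S_1\|$ and $\sup_y\|1_{B(y,1)}S_2\|_{\fS_{2d}}$ are at most $n^C$. If $\varsigma\ge n^{-C}$ and $\varsigma\ge\|S_1\|[S_2]+[S_1^*]\|S_2\|$, then $\|S_1US_2\|\prec\varsigma$.
\end{lemma}

By the Kato--Seiler--Simon inequality, the Schatten hypothesis holds for multipliers with $|S_2(\xi)|\le n^C\langle\xi\rangle^{-1}$.

\begin{proof}
Write $S_1US_2=\int T_yW(dy)$ with $T_y=S_1\mathsf k(\cdot,y)S_2$. Then
\[
\int\|T_y\|_{\fS_2}^2dy\le C[S_1^*]^2\|S_2\|_{\fS_2}^2,
\]
and (1) follows from the equivalence of Gaussian moments.

Since $\mathsf k(\cdot,y)S_2S_2^*\bar{\mathsf k}(\cdot,y)\le[S_2]^21_{B(y,1)}$, we have $\|\int T_yT_y^*dy\|\le C\varsigma^2$. Likewise $\|\int T_y^*T_ydy\|\le C\varsigma^2$. The square roots of these two operators have polynomially bounded $\fS_{2d}$ norms. For large $p$ their $\fS_p$ norms are therefore at most $Cn^{C'/p}\varsigma$. By \cite{LP}, the larger of the two norms bounds $(\E\|S_1US_2\|_{\fS_p}^p)^{1/p}$ up to a constant $C_p$. This proves (2).
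\end{proof}

The next lemma says that every wave near the energy shell is scattered by a definite amount.

\begin{lemma}\label{lower}
Let $\ell\le n$ and $n^{c}/\ell\le\delta\le n^{-c}$ for some $c>0$. Let $\Pi=1(|P|\le\delta)$, let $e$ be a unit vector and let $\cB\subset B(0,n^2)$ be a ball. Then w.o.p., for all $v\in H^2$ supported in $\cB$,
\[
\|v\|^2\le C\delta^{-1}\|\Pi(\partial_eq)v\|^2+o(1)\,\ell^2\|Pv\|^2 .
\]
\end{lemma}

\begin{proof}
Let $S=(1+\ell|P|)^{-1}$, $U=1_{\cB}\partial_eq$ and $T=\Pi US$. We have $[S]\le C\ell^{-1/2}$ and $\|\Pi1_{B(y,1)}\|_{\fS_2}\le C\delta^{1/2}$. Lemma \ref{NCK} and its proof give
\[
\|T\|\prec\delta^{1/2},\qquad \E\|1_{B(y,1)}T\|_{\fS_2}^2\le C\delta/\ell .
\]
The sum of the latter expectations over a lattice is at most $C\E\|T\|_{\fS_2}^2\le n^C$. Summing high moments over the lattice, we get $[T]\prec(\delta/\ell)^{1/2}$.

Let $T'$ be an independent copy of $T$. Apply Lemma \ref{NCK}(2) to $T^*T'=SUT'$, conditionally on $T'$. This gives $\|T^*T'\|\prec(\delta/\ell)^{1/2}$. The pair $(T\pm T')/\sqrt2$ has the law of $(T,T')$, so $T^*T-T'^*T'$ has the law of $T^*T'+T'^*T$. By Jensen's inequality,
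\[
\|T^*T-\E T^*T\|\prec(\delta/\ell)^{1/2}\le n^{-c/2}\delta .
\]
For deterministic $v$ supported in $\cB$, $\E\|TS^{-1}v\|^2=\int\Sigma(\xi)|\hat v(\xi)|^2d\xi$, where
\[
\Sigma(\xi)=(2\pi)^{-2d}\int_{||\zeta|^2-E|\le\delta}|e\cdot(\zeta-\xi)|^2|\hat k(\zeta-\xi)|^2d\zeta .
\]
Now $\hat k(0)\ne0$, and for $d\ge2$ no open piece of a sphere lies in a hyperplane. By compactness, $\Sigma\ge c'\delta$ in a fixed neighborhood of $\{|\xi|^2=E\}$. Thus $\Sigma\ge c'\delta-C\delta P^2$ everywhere. Evaluating $T^*T$ on $S^{-1}v$ proves the lemma.
\end{proof}

\section{Complex deformation outside a ball}

Sections 3 and 4 apply without change, and uniformly, to $H_{n'}$ with $n\le n'\le2n$.

\subsection{The deformed operator}

Fix $\kappa>0$ and a large $D_0$. Let $x_0$ satisfy
\begin{equation}\label{x0}
|x_0|\ge n^\kappa,\qquad\lambda:=a_n(x_0)\ge n^{-D_0}.
\end{equation}
With a small $\epsilon_0=\epsilon_0(d)>0$, set
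\[
h:=\min(\lambda^{-2/3},|x_0|^{1/3}),\qquad M:=h^{\epsilon_0^3},\qquad \ell:=M^2h,\qquad\theta:=\ell^{-1},\qquad\mu:=Mh^{-2}.
\]
Then $\lambda\le h^{-3/2}$ and $h^3\le|x_0|\le2n$. Moreover $M$ is at least a fixed positive power of $n$, so any positive power of $M$ absorbs the losses in $\prec$.

Choose a center $x_*$ with $|x_0-x_*|=|x_0|$ and $|x_*|\le|x_0|/M$. Except in one step of Section 4.3 we take $x_*=0$. Put
\[
r:=|x_0|+h,\qquad\cO:=B(x_*,r),\qquad t:=|x-x_*|,\qquad\omega:=(x-x_*)/t,
\]
and let $\cF$ be generated by the noise in $\cO$. By (\ref{env}), Gronwall's inequality and monotonicity,
\begin{equation}\label{aloc}
\begin{array}{ll}
a_n\le2\lambda,\quad|x|^j|\nabla^ja_n|\prec\lambda&\mbox{ if }t\ge r-r/M,\\[2pt]
a_n\ge\lambda/2&\mbox{ if }|t-r|\le r/M .
\end{array}
\end{equation}
Let $r_1:=r+\ell\log^2n$ and $w(t):=(1+e^{-(t-r_1)/\ell})^{-1}$. This weight is negligible for $t\le r+C\ell$ and varies by a bounded factor over distances $C\ell$. Define $\varphi=0$ for $t\le r$, and $\varphi'=(1-\chi((t-r)/\ell))w$ for $t\ge r$. Put
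\[
X:=\varphi(t)\omega,\qquad B:=\nabla X=\varphi'\,\omega\otimes\omega+\frac\varphi t(1-\omega\otimes\omega).
\]
Then $0\le B\le w$ and $|\nabla^jB|\le C_j\ell^{-j}w$. For $t\ge r+2\ell$,
\begin{equation}\label{phi}
\varphi'=w,\qquad\varphi\ge c\ell w,\qquad\varphi\ge(t-r_1)/2 .
\end{equation}

For small real $s$ let $\gamma_s(x)=x+sX(x)$, $J_s=\det(1+sB)$ and $U_sf=J_s^{1/2}f\circ\gamma_s$. The operator $U_s$ is unitary. Hence $W_s(f):=W(U_sf)$ is again a white noise, and it equals $W$ in $\cO$. If $H_n[W_s]$ denotes the operator built from $W_s$, then
\begin{equation}\label{conj}
U_sH_n[W_s]U_s^{-1}=\nabla^*(1+sB)^{-2}\nabla+p_s+(a_n\circ\gamma_s)\,q_s .
\end{equation}
Here
\[
q_s(x)=\int k(\gamma_sx-\gamma_sy)J_s(y)^{1/2}W(dy),
\]
and $p_s=\operatorname{div}((1+sB)^{-2}g)+g\cdot(1+sB)^{-2}g$ with $g=\frac12\nabla\log J_s$. The function $p_s$ is holomorphic in $|s|<\frac12$ and real for real $s$. It satisfies $p_0=0$ and $|\nabla^j\partial_sp_s|\le C_j\ell^{-2-j}w$.

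Let $\mathcal V_s=\sum_{j<j_0}s^jV^{(j)}$ be the Taylor polynomial of $(a_n\circ\gamma_s)q_s$, of a large fixed order $j_0$. The $V^{(j)}$ are real and supported in $\operatorname{supp}a_n$, and $V^{(0)}=V_n$. By (\ref{env}), the Taylor remainder for real $|s|\le2\theta$ has supremum norm $\prec\theta^{j_0}$.

We have $|X(x)|\le Cw|x|$, and $|X(x)-X(y)|\le Cw$ for $|x-y|\le1$. So by (\ref{aloc}), each $V^{(j)}$ with $j\ge1$ is a field of the form in Lemma \ref{NCK}, whose kernel is $\prec\lambda w$ together with its $x$-derivatives. In particular, for each $\epsilon>0$, w.o.p.
\begin{equation}\label{Vj}
\|q\|_{C^1(B(0,3n))}\le n^\epsilon,\qquad|V^{(j)}|+|\nabla V^{(j)}|\le n^\epsilon\lambda w\quad(1\le j<j_0).
\end{equation}
For complex $s$ define
\[
L_s:=\nabla^*(1+sB)^{-2}\nabla+p_s+\mathcal V_s,\qquad \cQ(u):=\int\nabla\bar u\cdot B\nabla u .
\]
The operator $L_s$ is symmetric for the bilinear pairing $(\cdot,\cdot)$.

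\subsection{Dissipation}

\begin{proposition}\label{diss}
W.o.p.\ the following holds for all $|s|\le2\theta$ with $\im s\ge0$, all $|z-E|\le1/n$ and all $u\in H^2$. With $f=(L_s-z)u$,
\begin{align}
\mu\int w|u|^2&\le C\cQ(u)+\mathcal R,\label{d1}\\
\im s\;\cQ(u)+\im z\,\|u\|^2&\le|\langle u,f\rangle|+\mathcal R,\label{d2}
\end{align}
where $\mathcal R=Cn^4\int w|f|^2+O(n^{-\infty})\|u\|^2$.
\end{proposition}

\begin{proof}
(1) {\em Localization.} Cover $\{t\ge r+10\ell\}$ by balls $\cB=B(y,\ell)$ centered in this set, so that the balls $4\cB$ have bounded overlap. Only polynomially many of them meet $\operatorname{supp}a_n$, and probabilistic estimates are needed only for those. On $4\cB$, by (\ref{aloc}) and (\ref{Vj}),
\[
L_s-z=P+\nabla^*b_2\nabla+b_0,\qquad|b_2|+|b_0|\le C\theta,\qquad|\nabla b_2|\le C\theta^2 .
\]
Put $\psi=\chi(|x-y|/2\ell)$, $v=\psi u$, $e=\omega(y)$, and
\[
\mathsf U=\|u\|_{4\cB}+n^2\|f\|_{4\cB},\qquad\mathsf Q=w(y)^{-1}\int_{3\cB}\nabla\bar u\cdot B\nabla u .
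\]
Interior regularity gives $\|u\|_{H^2(3\cB)}\le C\mathsf U$. On $3\cB$ we have $|\omega-e|^2\le C(\ell/r)^2=o(\mu)$. Therefore
\begin{equation}\label{loc}
\|Pv\|\le C\theta\mathsf U,\qquad\|\partial_eu\|_{3\cB}^2\le C\mathsf Q+o(\mu)\mathsf U^2 .
\end{equation}

(2) {\em Proof of (\ref{d1}).} We claim that
\begin{equation}\label{claim}
\mu\|v\|^2\le C\mathsf Q+o(\mu)\mathsf U^2 .
\end{equation}
Suppose first that $h^3=|x_0|$ or $t(y)\ge r+r/2M$. Then (\ref{phi}) gives $B\ge c\mu w$ on $3\cB$. The claim follows from $E\|v\|^2=\|\nabla v\|^2-\langle v,Pv\rangle$.

Otherwise $\lambda^2=h^{-3}$ and $a_n(y)\ge\lambda/2$. By (\ref{aloc}) and (\ref{Vj}), $\partial_eb_0=a_n(y)\partial_eq+O(\theta^2)$ on $4\cB$. Differentiating the equation, we find
\[
(\partial_eb_0)u=\partial_ef-(L_s-z)\partial_eu-\nabla^*(\partial_eb_2)\nabla u .
\]
Let $\delta=(Mh)^{-1}$ and $\Pi=1(|P|\le\delta)$. Pair this identity with $\psi g$, where $g=\Pi g$. Since $\|(L_s-z)\psi g\|\le C\delta\|g\|$, we obtain
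\[
\lambda\|\Pi(\partial_eq)v\|\le C\delta\|\partial_eu\|_{3\cB}+C\theta^2\mathsf U .
\]
Lemma \ref{lower} and (\ref{loc}) now give
\[
\|v\|^2\le C\frac\delta{\lambda^2}\|\partial_eu\|_{3\cB}^2+\Bigl(C\frac{\theta^4}{\lambda^2\delta}+o(1)\Bigr)\mathsf U^2 .
\]
As $\delta/\lambda^2=1/\mu$ and $\theta^4/(\lambda^2\delta)=M^{-7}$, the claim follows from (\ref{loc}).

Multiply (\ref{claim}) by $w(y)$, sum over the balls and absorb $o(\mu)\int w|u|^2$. On the uncovered region $w$ is negligible, so we get (\ref{d1}).

(3) {\em Proof of (\ref{d2}).} We have $-\im(1+sB)^{-2}\ge\frac32(\im s)B$. The imaginary part of $p_s+\sum_{j\ge2}s^jV^{(j)}$ is at most $C(\theta^2+n^\epsilon\theta\lambda)w\im s=o(\mu)w\im s$ in modulus. Hence
\[
-\im\langle u,f\rangle\ge\im z\|u\|^2+\im s\Bigl(\frac32\cQ(u)-o(\mu)\int w|u|^2-|\langle u,V^{(1)}u\rangle|\Bigr).
\]
Partition the covered region into sets $\cB^\circ\subset\cB$. Let $S=(|\xi\cdot e|^2+\mu\langle\xi\rangle^2)^{-1/2}$, so that $\|S\|=\mu^{-1/2}$ and $[S]\le C\mu^{-1/4}$. By Lemma \ref{NCK}(2),
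\[
\|S1_{\cB^\circ}V^{(1)}S\|\prec\lambda\mu^{-3/4}w(y)\le M^{-3/4}w(y).
\]
Also $\|S^{-1}v\|^2\le C\mathsf Q+C\mu\mathsf U^2$ by (\ref{loc}). Summing over the balls and using (\ref{d1}), we get $|\langle u,V^{(1)}u\rangle|\le o(1)\cQ(u)+\mathcal R$. One more use of (\ref{d1}) proves (\ref{d2}).
\end{proof}

\subsection{Conditional expectations}

From now on $|z-E|\le1/n$ and $\im z\ge n^{-D_0}$. Let $\Omega$ be any event of overwhelming probability on which (\ref{Vj}) and Proposition \ref{diss} hold. On $\Omega$, (\ref{d2}) and ellipticity give
\[
\|u\|_{H^2}\le n^C\|(L_s-z)u\|,
\]
with an exponent $C$ independent of $j_0$. By the method of continuity from $s=0$, the operator $L_s-z$ is invertible on the whole half disc $|s|\le2\theta$, $\im s\ge0$. Put
\[
\mathcal G=\mathcal G(z):=(L_{i\theta}-z)^{-1}.
\]

\begin{proposition}\label{rep}
Given $D$, let $j_0$ be large enough. For deterministic $f,g$ supported in $\cO$ and every $p<\infty$,
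\[
\bigl\|\E[(g,(H_n-z)^{-1}f)\,|\,\cF]-\E[1_\Omega(g,\mathcal Gf)\,|\,\cF]\bigr\|_{L^p}\le C_pn^{-D}\|f\|\|g\| .
\]
\end{proposition}

\begin{proof}
Let $\|f\|=\|g\|=1$, and let $\Phi(s)$ be the difference on the left with $L_s$ in place of $L_{i\theta}$. This $L^p$-valued function is continuous on the closed half disc, holomorphic inside, and bounded by $n^C$.

Let $s$ be real. Then $U_sf=f$, $U_sg=g$, and $W_s$ has the same conditional law as $W$ given $\cF$. So the conditional expectation is unchanged if $H_n$ is replaced by (\ref{conj}). By the resolvent identity,
\[
\|\Phi(s)\|_{L^p}\le Cn^{2D_0+1}\theta^{j_0}+O(n^{-\infty}).
\]
Seen from $i\theta$, the diameter of the half disc has harmonic measure $c>0$, an absolute constant. The two-constants theorem gives $\|\Phi(i\theta)\|_{L^p}\le Cn^{C'}\theta^{cj_0}$, with $C'$ independent of $j_0$.
\end{proof}

Set $\cD(f):=\E[\langle f,\delta^\eta(H_n-E)f\rangle\,|\,\cF]$. Convolution with the Poisson kernel of width $\eta'$ changes $\delta^\eta$ by $O(\eta'/\eta^2)$. Take $\eta'=\eta^2n^{-D}$, $\eta\le n^{-2}$ and $D_0$ large. For real $f$ supported in $\cO$ we obtain
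\begin{equation}\label{Drep}
\cD(f)=\frac1\pi\int\delta^\eta(E'-E)\,\E\bigl[1_\Omega\im(f,\mathcal G(E'+i\eta')f)\,|\,\cF\bigr]dE'+O_{L^p}(n^{-D}\|f\|^2).
\end{equation}

\section{Conditional local density of states}

In this section, exponents $C$ on $K$, $M$, $\beta^{-1}$ and $R$ depend only on $d$. Since $\|\mathcal G\|\le n^C$, negligible tails of functions are discarded without comment.

\subsection{A resolvent bound near the sphere}

Let $e=(x_0-x_*)/|x_0|$, $x_1=(x-x_0)\cdot e$ and $\xi_1=\xi\cdot e$. Define
\[
m(\xi):=\bigl||\xi|^2-E\bigr|+\frac{|\xi_1|}h+\frac1{h^2},\qquad S_0:=\frac{(m+h^{-1})^{1/2}}m,\qquad\|f\|_*:=\|S_0f\|+\|f\| .
\]
For $\Gamma\subset S^{d-1}$, integration in $|\xi|$ gives
\begin{equation}\label{ang}
\int_{|\xi|\le C,\ \xi/|\xi|\in\Gamma}(1+S_0^2)\,d\xi\prec\int_\Gamma\frac{d\omega}{|\omega\cdot e|+h^{-1}}\prec1 .
\end{equation}
In particular $[S_0]\prec1$. Also $\|S_0\|\le Ch^{3/2}$.

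\begin{proposition}\label{apriori}
Let $\Lambda=Kh$ with $M^3\le K\le h^{1/100}$. W.o.p., for all admissible $z$, all $f$ supported in $B(x_0,h)$ and all $g$ supported in $\{|x_1|\le\Lambda\}$,
\[
|(g,\mathcal Gf)|\le K^C\|g\|_*\|f\|_* .
\]
\end{proposition}

We carry the dissipation back to $x_0$ by a Carleman estimate with a linear weight. The norms are adapted to the conjugated symbol, as in \cite{HT}.

\begin{proof}
(1) {\em The conjugated equation.} Let $u=\mathcal Gf$ and $\mathcal E=|\langle u,f\rangle|+\|f\|^2$. Since $w$ is negligible on $\operatorname{supp}f$, Proposition \ref{diss} gives
\begin{equation}\label{QE}
\cQ(u)+h^{-2}\int w|u|^2\le C\ell\,\mathcal E .
\end{equation}
On $\{x_1\ge\Lambda\}$ we have $w\ge\frac12$ and $\omega\cdot e\ge r_1/t$. By (\ref{phi}), $1-(\omega\cdot e)^2\le4\varphi/t$ there, and so $|\partial_eu|^2\le C\,\nabla\bar u\cdot B\nabla u$.

Let $\psi(x_1)$ equal $1$ on $[-\Lambda\log^2n,\Lambda]$, vanish outside $[-2\Lambda\log^2n,2\Lambda]$, and satisfy $\psi^{(j)}=O(\Lambda^{-j})$. Put $v=e^{x_1/\Lambda}\psi u$ and
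\[
P_\Lambda:=e^{x_1/\Lambda}Pe^{-x_1/\Lambda}=|\xi|^2-E-\Lambda^{-2}+2i\xi_1/\Lambda .
\]
Then
\begin{equation}\label{veq}
(P_\Lambda+V_n+E-z)v=e^{x_1/\Lambda}f+F,\qquad\|F\|_{H^{-1}}\le CKh^{-1/2}\mathcal E^{1/2}.
\end{equation}
Indeed, $F$ has three parts. The commutator with $\psi$ at the left end is negligible. The commutator at the right end is supported in $\{x_1\ge\Lambda\}$ and bounded by $C(h^{-1}|\partial_eu|+h^{-2}|u|)$. The third part comes from $L_{i\theta}-H_n$, for which
\[
|((1+i\theta B)^{-2}-1)\nabla u|\le C\theta(\nabla\bar u\cdot B\nabla u)^{1/2},\qquad|p_{i\theta}+\mathcal V_{i\theta}-V_n|\le\theta^2w .
\]
So the bound on $F$ follows from (\ref{QE}).

(2) {\em The free estimate.} Define $b\le1/25$ by $h^b=K^4$, and put
\[
A:=(m+h^{-1})^{-1/2}\min(m,1)^{-b},\qquad S_b:=(Am)^{-1}\le S_0 .
\]
Since $m(\xi+\tau e)\le C\langle h\tau\rangle^2m(\xi)$, each of $A$, $S_b$, $S_0$ changes by a factor at most $C\langle h\tau\rangle^4$ under $\xi\mapsto\xi+\tau e$. Multiplication by a fixed test function of $x_1/\Lambda'$, with $\Lambda'\ge h$, is therefore bounded in the norms defined by these weights or their inverses.

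Let $\Lambda'=4\Lambda\log^2n$ and $\tilde\chi=\chi(x_1/\Lambda')$, so that $v=\tilde\chi v$. Let $\Pi=1(|\xi_1|\le(K\Lambda)^{-1})$. For each value of the remaining frequency variables, take the Hilbert--Schmidt norm in $\xi_1$. This gives
\[
\|S_b^{-1}\tilde\chi\Pi S_b\|^2\le C\Lambda'/(K\Lambda)=o(1).
\]
Writing $v=\tilde\chi\Pi v+\tilde\chi(1-\Pi)v$, we deduce $\|S_b^{-1}v\|\le C\|S_b^{-1}(1-\Pi)v\|$. For $|\xi_1|\ge(K\Lambda)^{-1}$ we have $m\le CK^3|P_\Lambda|$. Hence
\begin{equation}\label{carl}
\|S_b^{-1}v\|\le CK^3\|AP_\Lambda v\| .
\end{equation}

(3) {\em The potential.} Direct computation gives
\[
\|A\|\le h^{\frac12+2b},\qquad[A]\prec h^b,\qquad\|S_b\|\le Ch^{\frac32-2b},\qquad[S_b]\prec1 .
\]
On $\operatorname{supp}\psi$ we have $a_n\le2\lambda$ by (\ref{aloc}). By Lemma \ref{NCK}(2),
\[
\|A1_{\operatorname{supp}\psi}V_nS_b\|\prec\lambda\bigl(h^{\frac12+2b}+h^{\frac32-b}\bigr)\le2K^{-4}.
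\]
Also $|E-z|\,\|AS_b\|\le2h^{-1}$. Insert (\ref{veq}) into (\ref{carl}) and absorb these two terms. Since $A\le K^8S_0$ and $A\le CK^8h^{1/2}\langle\xi\rangle^{-1}$, we get
\[
\|S_0^{-1}v\|\le\|S_b^{-1}v\|\le K^C(\|f\|_*+\mathcal E^{1/2}).
\]
Finally $(g,u)=(e^{-x_1/\Lambda}g,v)$, so $|(g,u)|\le K^C\|g\|_*(\|f\|_*+\mathcal E^{1/2})$. The choice $g=\bar f$ gives $\mathcal E\le K^C\|f\|_*^2$, and the proposition follows.
\end{proof}

\subsection{Outgoing and reflected waves}

Take $x_*=0$, and set $\beta:=h^{-\epsilon_0^2}$ and $R:=h^{\epsilon_0}$. Each of $M,\beta^{-1},R$ is the $\epsilon_0$-th power of the next term of the sequence $M,\beta^{-1},R,h$. Define
\[
\hat\phi=\chi(R(|\xi|^2-E)),\qquad\hat\phi^0=\chi(\xi_1/2\beta)\hat\phi,\qquad\hat\phi^\pm=1(\pm\xi_1>0)(\hat\phi-\hat\phi^0).
\]
Then $\phi=\phi^0+\phi^++\phi^-$, the functions $\phi$ and $\phi^0$ are real, and $\phi^-=\overline{\phi^+}$. All four are negligible outside $B(0,R/\beta)$. By (\ref{ang}), their norms $\|\cdot\|_*$ are $\prec1$.

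Let $\Pi_\pm$ be smooth multipliers equal to $1$ on $\operatorname{supp}\hat\phi^\pm$, supported in $\{\pm\xi_1\ge\beta/2,\ |\xi|\le C\}$, with $j$-th derivatives $O(\beta^{-j})$.

The wave emitted by $\phi^+$ moves outwards and does not return.

\begin{lemma}\label{out}
For each $x\in B(x_0,R)$, w.o.p.\ and for all admissible $z$,
\[
(\phi_x^+,\mathcal G\phi_x^+)=O(\beta),\qquad\im(\phi_x^-,\mathcal G\phi_x^+)=\frac\pi2\rho_0(E)+O(\beta).
\]
\end{lemma}

\begin{proof}
Let $T=\ell\beta^{-3}$ and $u_0=i\int_0^\infty\chi(\tau/T)e^{-i\tau P}\phi_x^+d\tau$. Then $\|u_0\|\le CT^{1/2}$ and
\[
Pu_0=\phi_x^++f_1,\qquad f_1=T^{-1}\int_{T/2}^T\chi'(\tau/T)e^{-i\tau P}\phi_x^+d\tau .
\]
By non-stationary phase, $u_0$ is negligible outside a ball $B(x_0,C_0T)$, and $f_1$ is negligible on $\{x_1\le\beta T/2\}$.

A function $F\in L^2$ with $F=\Pi_+F$ is entire. Put $\tilde F(y)=J_{i\theta}(y)^{1/2}F(y+i\theta X(y))$. For $y\in B(x_0,4C_0T)$ we have $|\omega-e|\le CT/r=o(\beta)$, so $\xi\cdot X(y)\ge\beta\varphi/4$ on $\operatorname{supp}\Pi_+$. The $j$-th derivatives of $\Pi_+(\xi)e^{-\theta\xi\cdot X(y)}$ are then $O(\beta^{-j}e^{-\theta\beta\varphi/8})$. Hence, for every $j$,
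\[
|\tilde F(y)|+|\nabla\tilde F(y)|\le C_je^{-\theta\beta\varphi(|y|)/8}\int\langle\beta(y-y')\rangle^{-j}|F(y')|\,dy' .
\]
On $\{x_1\ge\beta T/4\}$, (\ref{phi}) gives $\theta\beta\varphi\ge c/\beta$. So $\tilde f_1$ is negligible on the whole ball $B(x_0,4C_0T)$. The same is true of $\tilde\phi_x^+-\phi_x^+$, which vanishes in $\cO$.

Continuation from real $s$ gives $(L_{i\theta}-\mathcal V_{i\theta}-E)\tilde F=\widetilde{PF}$. Therefore $u_1:=\chi(|\cdot-x_0|/4C_0T)\tilde u_0$ satisfies $\|u_1\|\le\beta^{-C}h^{1/2}$ and, up to a negligible error,
\[
(L_{i\theta}-z)u_1=\phi_x^++g_1,\qquad g_1:=(\mathcal V_{i\theta}+E-z)u_1 .
\]
The function $u_1$ is deterministic. By Lemma \ref{NCK}(1) with $S_2$ of rank one,
\[
\sup_z\|g_1\|_*\prec\bigl(\lambda+n^{-1}h^{3/2}\bigr)\|u_1\|\le\beta^{-C}h^{-1}.
\]
We apply Proposition \ref{apriori} with $\Lambda=4C_0T$ to $(g_1,\mathcal G\phi_x^\pm)$. By the symmetry of $\mathcal G$, and since $u_1=u_0$ on $B(x_0,h)$,
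\[
(\phi_x^\pm,\mathcal G\phi_x^+)=(\phi_x^\pm,u_0)+O(\beta^{-C}h^{-1}).
\]
Both $\hat\phi^+$ and $\hat u_0$ are supported in $\{\xi_1>0\}$, so $(\phi_x^+,u_0)=0$. Finally
\[
\im(\phi_x^-,u_0)=(2\pi)^{-d}\int|\hat\phi^+|^2\,\frac T2\hat\chi(T(|\xi|^2-E))\,d\xi=\frac\pi2\rho_0(E)+O(\beta).\qedhere
\]
\end{proof}

The wave emitted by $\phi^-$ enters the revealed medium and may come back. However, no medium can return it to its source for most positions of the source.

\begin{lemma}\label{back}
W.o.p.\ and for all admissible $z$,
\[
R^{-d}\int_{B(x_0,R)}|(\phi_x^-,\mathcal G\phi_x^-)|\,dx\le\beta^{-C}R^{-1/4}.
\]
\end{lemma}

\begin{proof}
Let $\cB=B(x_0,2R/\beta)$. For $f\in L^2(\cB)$, the trace inequality bounds the integral of $|\hat f|^2$ over any sphere $\{|\xi|=\mbox{const}\}$ by $CR\beta^{-1}\|f\|^2$. Thus $\|\Pi_-f\|_*^2\le\beta^{-C}R\|f\|^2$. By Proposition \ref{apriori} with $K=M^3$, the bilinear form $(\Pi_-g,\mathcal G\Pi_-f)$ on $L^2(\cB)$ has norm at most $\beta^{-C}R$.

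Let $|\zeta|\le1_{B(x_0,R)}$, and let $T$ be the operator with kernel $\int\zeta(x)\phi_x^-(y)\phi_x^-(y')dx$. Up to a negligible error,
\[
\Bigl|\int\zeta(x)(\phi_x^-,\mathcal G\phi_x^-)\,dx\Bigr|\le\beta^{-C}R\,\|T\|_{\fS_1}.
\]
The Fourier transform of the kernel is $\hat\zeta(\xi+\xi')\hat\phi^-(\xi)\hat\phi^-(\xi')$. With $\Gamma=\operatorname{supp}\hat\phi^-$, this gives
\[
\|T\|_{\fS_2}^2\le CR^d\sup_v|\Gamma\cap(v-\Gamma)| .
\]
If $\xi\in\Gamma\cap(v-\Gamma)$, then $|v|\ge2\beta$ and $|2\xi\cdot v-|v|^2|\le2/R$. So the intersection lies in a spherical shell of thickness $C/R$ and in a slab of width $C/(R\beta)$. For $d\ge2$ its measure is at most $CR^{-1}(R\beta)^{-1/2}$.

Up to a negligible error in $\fS_1$ we have $T=1_\Gamma1_{\cB}T$, where $1_\Gamma$ is a Fourier multiplier. Also $\|1_\Gamma1_{\cB}\|_{\fS_2}^2\le\beta^{-C}R^{d-1}$. Hence $\|T\|_{\fS_1}\le\beta^{-C}R^{d-5/4}$. Take the supremum over $\zeta$.
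\end{proof}

\subsection{The conditional density is close to the free one}

\begin{proposition}\label{ldos}
There is $\gamma_0=\gamma_0(d,\alpha)>0$ such that, under (\ref{x0}),
\[
R^{-d}\int_{B(x_0,R)}\bigl\|\E[\rho_n(x)\,|\,\cF_{|x|+1}]-\rho_0(E)\bigr\|_{L^2}^2dx\le C|x_0|^{-\gamma_0}.
\]
\end{proposition}

\begin{proof}
Since $|x|+1\le r$, Jensen's inequality allows us to work with $\bar\rho(x):=\E[\rho_n(x)|\cF_r]$.

(1) {\em The source $\phi$.} By (\ref{Drep}) and Proposition \ref{apriori} with $K=M^3$,
\begin{equation}\label{Dbd}
\|\cD(\phi_x)\|_{L^p}\le C_pM^C,\qquad x\in B(x_0,h/2).
\end{equation}
Let $\phi'=\phi^++\phi^-$. By (\ref{Drep}), the symmetry of $\mathcal G$, and Lemmas \ref{out} and \ref{back},
\[
R^{-d}\int_{B(x_0,R)}\E|\cD(\phi_x')-\rho_0|\,dx\le C\beta .
\]
For the tangential part, note that $\E\cD(\phi_x^0)$ does not depend on the conditioning. We may thus estimate it with another center $x_*=x_0-|x_0|e'$, where $e'$ is a unit vector with $|e'-e|\le1/M$. For each $\omega$, the average of $(|\omega\cdot e'|+h^{-1})^{-1}$ over such $e'$ is at most $CM\log h$. The directions in $\operatorname{supp}\hat\phi^0$ form a set of measure $O(\beta)$. So by (\ref{ang}) there is $e'$ whose associated norm satisfies $\|\phi^0\|_*^2\prec M\beta$. Proposition \ref{apriori} and (\ref{Drep}) for this center give $\E\cD(\phi_x^0)\le M^C\beta$.

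As $\cD^{1/2}$ is a seminorm, we conclude that
\begin{equation}\label{Dsq}
R^{-d}\int_{B(x_0,R)}\|\cD(\phi_x)^{1/2}-\rho_0^{1/2}\|_{L^2}^2dx\le M^C\beta .
\end{equation}

(2) {\em The point source.} Let $\hat\psi=(1-\hat\phi)/(|\xi|^2-E)$. Then $|\psi(y)|\le C_jR^{1+j}|y|^{-j}$ for all $j\ge d-1$. So $\int|\psi|\le R^C$, and the part of this integral outside $B(0,R^2)$ is negligible. The Dirac mass at $x$ decomposes as
\[
\delta_x=\phi_x+(H_n-E)\psi_x-V_n\psi_x .
\]
Let $\mathcal S=\delta^\eta(H_n-E)^{1/2}$, so that $\|\mathcal S\delta_y\|^2=\rho_n(y)$. Applying $\mathcal S$, we obtain
\[
\bigl|\rho_n(x)^{1/2}-\|\mathcal S\phi_x\|\bigr|\le\int(\eta+|V_n(y)|)\,|\psi_x(y)|\,\rho_n(y)^{1/2}dy .
\]
On $B(x_0,h)$ we have $\eta+|V_n|\le n^\epsilon h^{-3/2}$ w.o.p. The conditional Minkowski inequality gives, for $x\in B(x_0,h/2)$,
\begin{equation}\label{iter}
\|\bar\rho(x)^{1/2}-\cD(\phi_x)^{1/2}\|_{L^6}\le h^{-1}\sup_{|y-x|\le R^2}\|\bar\rho(y)^{1/2}\|_{L^6}+O(n^{-\infty}).
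\end{equation}
Iterate (\ref{Dbd}) and (\ref{iter}) a bounded number of times, and end with the crude bound in (\ref{moll}). This shows $\|\bar\rho^{1/2}\|_{L^6}\le M^C$ on $B(x_0,2R^2)$. By (\ref{iter}) again, (\ref{Dsq}) holds with $\bar\rho(x)$ in place of $\cD(\phi_x)$.

Finally,
\[
|\bar\rho-\rho_0|^2\le|\bar\rho^{1/2}-\rho_0^{1/2}|\,(\bar\rho^{1/2}+\rho_0^{1/2})^3 .
\]
By the Cauchy--Schwarz inequality, the quantity to be estimated is at most $M^C\beta^{1/2}\le\beta^{1/4}$. Since $h\ge|x_0|^{\min(2\alpha,1)/3}$, the proposition follows.
\end{proof}

\section{Increments of $N_n$}

\begin{proposition}\label{incr}
Let $\alpha>0$. There are $\gamma>0$ and $c_\nu\in C^\infty(0,\infty)$, $\nu\in\mathcal I$, with the following property. If $A_n$ is defined by (\ref{An}) and $Y_n:=N_n(E)-A_n(E)+\rho_0(E)Z_n$, then
\[
\|Y_{n'}-Y_n\|_{L^2}\le Cn^{(\frac d2-\alpha)_+-\gamma},\qquad n\le n'\le2n .
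\]
Moreover $c_{2\alpha}(E)\,n^{d-1-2\alpha}=C_1(E)\frac d{dn}\int a_n^2$.
\end{proposition}

We estimate the variance and the mean separately. Both estimates use the decoupling of the region near the origin from the region where $V_{n'}\ne V_n$.

\subsection{The far region}

Take $x_*=0$ and $|x_0|=n^\kappa$ with $\kappa\le\frac12$. Then $\lambda=|x_0|^{-\alpha}$, so the same deformation serves for all $n'\in[n,2n]$ and all $E$. Note that $\theta\ge n^{-\kappa}$.

\begin{lemma}\label{far}
On the event (\ref{Vj}) there is an operator function $\tilde{\mathcal G}(z)$, holomorphic and of norm $O(\theta^{-1})$ within distance $c\theta$ of a given compact subset of $(0,\infty)$. On $\Omega$, for admissible $z$, the operators
\[
1_{|x|\ge n/4}(\mathcal G-\tilde{\mathcal G}),\qquad1_{|x|\ge n/4}\,\mathcal G\,1_{\cO}
\]
have negligible norm.
\end{lemma}

\begin{proof}
Let $\zeta=1-\chi(|x|/4r)$ and $\tilde B=\zeta B+1-\zeta$. By (\ref{phi}), $\frac15\le\tilde B\le1$. The operator
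\[
\tilde L=\nabla^*(1+i\theta\tilde B)^{-2}\nabla+\zeta(p_{i\theta}+\mathcal V_{i\theta})
\]
agrees with $L_{i\theta}$ on $|x|\ge4r$, and its zeroth order term is $o(\theta)$. For $|z-E|\le c\theta$ it follows that
\[
-\Bigl(\im+\frac\theta8\operatorname{Re}\Bigr)\langle u,(\tilde L-z)u\rangle\ge c'\theta\|u\|_{H^1}^2 .
\]
This bound persists after conjugation by $e^g$ with $|\nabla g|\le c''\theta$. Hence $\tilde{\mathcal G}=(\tilde L-z)^{-1}$ has norm $O(\theta^{-1})$ and decays exponentially on the scale $\ell$. With $\zeta'=1-\chi(|x|/8r)$, both remaining claims follow from
\[
\zeta'\mathcal G=\tilde{\mathcal G}\zeta'+\tilde{\mathcal G}[L_{i\theta},\zeta']\mathcal G.\qedhere
\]
\end{proof}

\subsection{The variance}

Fix a large $D$. By Lemma \ref{smooth}, we may choose $\eta$ so that replacing $N_n,N_{n'}$ by $N_n^\eta,N_{n'}^\eta$ costs $O(n^{-D})$ in $L^2$. Put
\[
\Xi=N_{n'}^\eta(E)-N_n^\eta(E)+\rho_0(Z_{n'}-Z_n).
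\]
By (\ref{BS}), its Malliavin derivative is
\[
\nabla_y^W\Xi=-\int k(x-y)\Theta(x)\,dx,\qquad\Theta:=a_{n'}(\rho_{n'}-\rho_0)-a_n(\rho_n-\rho_0).
\]
We use the Clark--Ocone identity for the radial filtration, which is verified on each Wiener chaos by singling out the variable of largest modulus. Together with Jensen's inequality it gives
\begin{equation}\label{CO}
\Var\Xi=\int\|\E[\nabla_y^W\Xi\,|\,\cF_{|y|}]\|_{L^2}^2dy\le C\int\|\E[\Theta(x)\,|\,\cF_{|x|+1}]\|_{L^2}^2dx .
\end{equation}

Let $|x|\le\sqrt n/2$. Then $\Theta=a\cdot(\rho_{n'}-\rho_n)$. Use the deformation of Section 5.1 with $\kappa=\frac12$. The deformed potentials for $n$ and $n'$ differ only where $|x|\ge n/2$. By the resolvent identity and Lemma \ref{far}, the two operators $1_{\cO}\mathcal G1_{\cO}$ differ negligibly. Apply (\ref{moll}) with $\varsigma=\eta n^{-D-1}$, and then (\ref{Drep}) with a larger exponent. We obtain
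\[
\|\E[\rho_{n'}(x)-\rho_n(x)\,|\,\cF_r]\|_{L^2}\le Cn^{-D}.
\]

For $|x|\ge\sqrt n/2$ we treat the two terms of $\Theta$ separately and in the same way. If $D_0$ is large, the set where $a_n<n^{-D_0}$ contributes $O(n^{-D})$ to (\ref{CO}), by (\ref{moll}). By Besicovitch's theorem, the remaining set has a cover of bounded overlap by balls $B(x_0,R)$ with $x_0$ in that set. On each ball, $a_n$ and $|x|$ are constant up to a factor $2$. Proposition \ref{ldos} with $\kappa=\frac13$ now yields, for some $\gamma>0$,
\begin{equation}\label{var}
\Var(Y_{n'}-Y_n)\le C\int_{\sqrt n/4\le|x|\le3n}|x|^{-2\alpha-\gamma_0}dx+Cn^{-1}\le Cn^{(d-2\alpha)_+-2\gamma}.
\end{equation}

\subsection{Expansion of the mean}

Put $\Phi(E)=\E[N_{n'}(E)-N_n(E)]$ and $\dot a_n=\partial_na_n$. We first expand $\Phi$ as a distribution in $E$, and then show that it has no fast oscillations.

(1) {\em Weak expansion.} Let $g$ be smooth and supported in a fixed compact subset of $(0,\infty)$. By (\ref{BS}), $\frac d{dn}\int g\,\E N_n=-\E\Tr(\dot a_nq\,g(H_n))$. We claim that there are distributions $c_\nu$ such that, for each $\nu_*\in\mathcal I$ and some $j_*$ depending on $\nu_*$,
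\begin{equation}\label{weak}
-\E\Tr(\dot a_nq\,g(H_n))=\sum_{\nu\in\mathcal I,\ \nu<\nu_*}c_\nu(g)n^{d-1-\nu}+O\bigl(n^{d-1-\nu_*}\|g\|_{C^{j_*}}\bigr).
\end{equation}
We have $\dot a_n=n^{-1-\alpha}\mathsf a_1(x/n)$, with $\mathsf a_1$ supported in $\frac12\le|x|\le1$. By finite propagation speed for the wave equation, a change of the potential in $|x|\le n/4$ only affects the remainder in (\ref{weak}). So we may replace $V_n$ by
\[
V=(1-\chi(4|x|/n))V_n=n^{-\alpha}\mathsf a_0(x/n)q .
\]
Both $\mathsf a_0$ and $\mathsf a_1$ are radial test functions.

Expand the resolvent in the Helffer--Sj\"ostrand formula in powers of $V$. For $j>d$, the remainder with $j$ factors of $V$ has trace norm $\prec n^{d-j\alpha}$ times a $C^{j_*}$ norm of $g$. In frequency variables, the term with $j$ factors is given by the divided difference $g^{[j]}(|\xi_0|^2,\dots,|\xi_j|^2)$. This is smooth and vanishes when all $|\xi_i|$ are large. Integrating out a common translation of the $\xi_i$ leaves a smooth function with polynomially bounded derivatives. Its Fourier transform $\mathcal K_j$ is a rapidly decreasing distribution on $\R^{dj}$, linear and continuous in $g$. The contribution of this term to the expected trace is
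\[
n^{d-1-(j+1)\alpha}\int\mathsf a_1(x)\Bigl(\mathcal K_j(y),\ \E[q(0)q(y_1)\cdots q(y_j)]\prod_{i=1}^j\mathsf a_0(x+y_i/n)\Bigr)dx .
\]
It vanishes unless $j+1$ is even. Taylor expansion in $y/n$ gives a series in $1/n$, whose odd terms vanish by the symmetry $x\mapsto-x$. This proves (\ref{weak}).

The part of $g(-\Delta+V)(x,x)$ linear in $V$ is $-\frac1\pi\iint g(E)\im(g_E(x-y)^2)V(y)\,dy\,dE$. Its leading term gives the formula for $c_{2\alpha}$ in Proposition \ref{incr}.

(2) {\em Absence of oscillations.} We claim that for all $\kappa\le\frac12$ and $D$ there are $C'$ and functions $\tilde\Phi$ such that, locally uniformly in $E$,
\begin{equation}\label{tame}
|\Phi-\tilde\Phi|\le Cn^{-D},\qquad|\partial_E^j\tilde\Phi|\le C_jn^{C'+\kappa j}\quad\mbox{for all }j .
\end{equation}
By Lemma \ref{smooth}, (\ref{BS}) and (\ref{moll}), with $\eta$ and $\varsigma$ suitable powers of $n$,
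\[
\Phi(E)=-\int_n^{n'}\E\Tr\bigl(O_u\,\delta^\eta(H_u-E)\bigr)du+O(n^{-D}),
\]
where $O_u=\int\dot a_u(x)q(x)|\iota_x\rangle\langle\iota_x|\,dx$.

Fix $u$ and use the deformation of Section 5.1. For real $s$,
\[
U_sO_u[W_s]U_s^{-1}=\int J_s(x)\dot a_u(\gamma_sx)q_s(x)|\iota_{x,s}\rangle\langle\iota_{x,s}|\,dx,
\]
with $\iota_{x,s}(y)=J_s(y)^{1/2}\iota(\gamma_sy-\gamma_sx)$. Since $|X(y)-X(x)|\le|y-x|$, each $s$-derivative of this operator has trace norm $\prec n^d\|\iota\|^2$. Let $O_{u,s}$ be its Taylor polynomial of order $j_0$. The kernel of $O_{u,s}$ is supported where both variables have modulus at least $n/4$.

We repeat the proof of Proposition \ref{rep} with $\E[1_\Omega\Tr(O_{u,s}(L_s-z)^{-1})]$, and then apply Lemma \ref{far}. For any $D'$ and large $j_0$ we get
\[
\E\Tr\bigl(O_u(H_u-z)^{-1}\bigr)=\E\bigl[1_{\Omega_0}\Tr(O_{u,i\theta}\,\tilde{\mathcal G}(z))\bigr]+O(n^{-D'}).
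\]
Here $\Omega_0$ is the event (\ref{Vj}), which does not depend on $E$. The main term is holomorphic and polynomially bounded within distance $c\theta\ge cn^{-\kappa}$ of the energy interval. We pass from resolvents to $\delta^\eta$ as in (\ref{Drep}). Then (\ref{tame}) follows from Cauchy's estimates.

(3) {\em Pointwise expansion.} Let $\zeta\in C_c^\infty(0,\infty)$ and $\epsilon>0$. Let $\Pi_\epsilon=\chi(n^{-\epsilon}\tau)$, a Fourier multiplier in the variable $E$. By (\ref{tame}) with $\kappa<\epsilon$,
\begin{equation}\label{hf}
\sup_{|\tau|\ge n^\epsilon}|\widehat{\zeta\Phi}(\tau)|=O(n^{-\infty}),\qquad\sup_E|(1-\Pi_\epsilon)\zeta\Phi|=O(n^{-\infty}).
\end{equation}
Integrating (\ref{weak}) with $g=\zeta e^{-i\tau E}$ gives
\begin{equation}\label{lf}
\widehat{\zeta\Phi}(\tau)=\sum_{\nu<\nu_*}\widehat{\zeta c_\nu}(\tau)\int_n^{n'}u^{d-1-\nu}du+O\bigl(n^{d-\nu_*}\langle\tau\rangle^{j_*}\bigr).
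\end{equation}
We show by induction along the discrete set $\mathcal I$ that each $\widehat{\zeta c_\nu}$ decreases rapidly. Let $\nu_*$ be the successor of $\nu$, and take $n=|\tau|^{1/\epsilon}$, $n'=2n$. Then (\ref{hf}), (\ref{lf}) and the induction hypothesis give
\[
\widehat{\zeta c_\nu}(\tau)=O\bigl(|\tau|^{j_*-(\nu_*-\nu)/\epsilon}\bigr).
\]
Since $\epsilon$ is arbitrary, $c_\nu$ is smooth.

Now let $\nu_*$ be the least element of $\mathcal I$ above $d$. Apply $\Pi_\epsilon$ to (\ref{lf}), invert the Fourier transform and use (\ref{hf}). This gives
\[
\Phi(E)=A_{n'}(E)-A_n(E)+O\bigl(n^{d-\nu_*+\epsilon(j_*+1)}\bigr).
\]
For small $\epsilon$ the error is a negative power of $n$. Together with (\ref{var}) and $\E Z_n=0$, this proves Proposition \ref{incr}. \qed

\section{Proof for supercritical case}

For every $\alpha$ we have
\begin{equation}\label{Zn}
Z_n=\int\Bigl(\sigma a_n(y)+O\bigl(\langle y\rangle^{-\alpha-1}1_{|y|\le n+1}\bigr)\Bigr)W(dy),
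\end{equation}
with a deterministic integrand. Also $\|Z_{n'}-Z_n\|_{L^2}\le C\|a_{n'}-a_n\|\le Cn^{d/2-\alpha}$ for $n\le n'\le2n$.

If $\alpha>\frac d2$, the sum (\ref{An}) is empty. By Proposition \ref{incr}, $\|N_{n'}(E)-N_n(E)\|_{L^2}$ is bounded by a negative power of $n$ for $n\le n'\le2n$. These bounds are summable along $n=2^j$, which gives both assertions of Theorem \ref{super}. \qed

\section{Proof for critical case}

If $\alpha=\frac d2$, only $\nu=d$ occurs in (\ref{An}). Since $\int a_n^2=|S^{d-1}|\log n+\mbox{const}$, we have $A_n=|S^{d-1}|C_1\log n$. By Proposition \ref{incr} and dyadic summation, $Y_n$ converges in $L^2$.

By (\ref{Zn}), the Gaussian $-Z_n/\sqrt{\log n}$ has variance tending to $\sigma^2|S^{d-1}|$, and it does not depend on $E$. This proves Theorem \ref{crit}. \qed

\section{Proof for subcritical case}

Let $\alpha<\frac d2$, and decrease $\gamma$ so that $\gamma<\frac d2-\alpha$. Dyadic summation of Proposition \ref{incr} gives $\|Y_n\|_{L^2}\le Cn^{d/2-\alpha-\gamma}$. The same proposition identifies the term $\nu=2\alpha$.

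By (\ref{Zn}) and the change of variables $y=nx$,
\[
n^{2\alpha-d}\operatorname{Cov}(Z_{nt},Z_{ns})\to\sigma^2\int|x|^{-2\alpha}\chi(|x|/t)\chi(|x|/s)\,dx .
\]
So the finite dimensional distributions of the Gaussian process $-n^{\alpha-d/2}Z_{nt}$ converge to those of $G_t$. This proves Theorem \ref{sub}. \qed

\end{document}
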